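# Lower Bounds for Translating between Causal and Abductive Explanations in the Structural-Model Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether an explanation exists is $\Sigma_2^P$-complete both for propositional abduction and for binary causal models, under Halpern and Pearl's original definition and with enumerated contexts. Eiter and Lukasiewicz, who proved the latter result, proposed to look for efficient transformations between the two formalisms. In the same setting, we show how far such transformations can go if they are to preserve explanations.

For infinitely many $n$, there is a definite Horn theory with $n$ hypotheses and $O(n^2)$ clauses whose explanations no causal model, of any size, reproduces with fewer than $1.2^n$ contexts. If only polynomially many contexts are allowed, then $n^{1-o(1)}$ auxiliary variables must be admitted into the explanations, while $o(n)$ suffice for every theory. These bounds are unconditional. The lower bound on auxiliary variables rests on a switching argument for union-closed set families. In the converse direction, translating binary causal explanations over $n$ variables in polynomial time takes exactly $\lceil\log_2 n\rceil$ auxiliary hypotheses in the worst case, unless co-NP $\subseteq$ NP/poly.

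## 1 INTRODUCTION

Abduction and structural causal models offer two accounts of what it means to explain an observation. An abductive explanation is a minimal set of hypotheses that is consistent with a background theory and, together with it, entails the observation. A causal explanation in the sense of Halpern and Pearl [13] is a minimal conjunction of facts that causes the observation in every possible context where it holds.

Eiter and Lukasiewicz [8] determined the complexity of causal explanations. For binary models, the existence problem is $\Sigma_2^P$-complete, just as for propositional abduction [6]. They concluded that the two computational tasks reduce to each other, and left efficient transformations as a topic for further work [8, Section 5].

A reduction need only preserve whether *some* explanation exists. To use one formalism in place of the other, one wants the explanations themselves to survive. The following example shows that this is a different demand.

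**Example 1.1 (committee)** A committee has an even number $n$ of members, and a motion passes if at least half of them support it. Let the hypothesis $h_i$ say that member $i$ does so. Take the definite Horn clauses
$$c_{0,0},\qquad c_{i-1,j}\to c_{i,j},\qquad c_{i-1,j}\wedge h_i\to c_{i,j+1}\qquad(0\le j<i\le n)$$
and the observation $c_{n,n/2}$. The explanations of this abduction problem, which we call $\mathrm{Maj}_n$, are the coalitions of exactly $n/2$ members.

The obvious causal model behaves differently. There, a single favorable vote is already an explanation, since the other votes can be set so that it is decisive. Is there another causal model, with a moderate number of contexts, whose explanations are the coalitions?

The answer is no, even if the coalitions may be padded with a large amount of auxiliary information. Our contributions are the following.

- We determine, up to an additive 1, how many contexts are needed to obtain a prescribed antichain of sets as the explanations. For $\mathrm{Maj}_n$, the number exceeds $1.2^n$ infinitely often.
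- We prove that the maximum number of explanations over $n$ variables relative to $n^c$ contexts is $2^{\,n-n^{1-o(1)}}$, for every fixed $c\ge2$.
- We show that polynomial-size translations of abduction into causal models with enumerated contexts need $n^{1-o(1)}$ auxiliary variables, and that $O(n\log\log n/\log n)$ suffice.
- For polynomial-time translations from binary causal models with enumerated contexts into abduction, we show that $\lceil\log n\rceil$ auxiliary hypotheses suffice. They are also necessary, unless co-NP $\subseteq$ NP/poly.

The longer proofs are given in Appendix A.

## 2 PRELIMINARIES

We use the definitions of [13] in the form given in [8]. Logarithms are to base 2. For a set $Z$ and an element $g$, we write $Z+g$ for $Z\cup\{g\}$.

### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has finite sets $U$ and $V$ of exogenous and endogenous variables, each with a finite domain. For every $g\in V$, a function $F_g\in F$ determines $g$ from its parents. All models are recursive, which means that the parent relation is acyclic. A model is *binary* if all endogenous variables have domain $\{0,1\}$. When a model is the input or output of an algorithm, its functions are given by circuits.

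We write $D(X)$ for the set of assignments to a set of variables $X$. A *context* $u\in D(U)$ determines a value $X(u)$ for each $X\subseteq V$. An *event* $\phi$ is a Boolean combination of *primitive events* $g=v$ with $g\in V$. We write $\phi(u)$ if $\phi$ holds under $u$. We write $\phi_x(u)$ if it holds after the functions for $X$ have been replaced by the constants $x\in D(X)$.

### 2.2 CAUSALITY

The conjunction $X=x$ is a *weak cause* of $\phi$ under $u$ if:

**AC1.** $X(u)=x$ and $\phi(u)$.

**AC2.** There are $W\subseteq V-X$, $w\in D(W)$, and $\bar x\in D(X)$ such that (a) $\neg\phi_{\bar xw}(u)$, and (b) $\phi_{xw\hat z}(u)$ for every $\hat Z\subseteq V-(X\cup W)$, where $\hat z=\hat Z(u)$.

When $\phi$ is understood, we call the set $X$ a *cause under $u$* if $X=X(u)$ is a weak cause of $\phi$ under $u$. The empty set is never a cause. Our unconditional lower bounds use only the following property.

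**Lemma 2.1** *If $X_1\cup X_2$ is a cause under $u$, then $X_1$ or $X_2$ is a cause under $u$.*

### 2.3 EXPLANATION

Let $\mathcal C\subseteq D(U)$. Then $X=x$ is an *explanation* of $\phi$ relative to $\mathcal C$ if:

**EX1.** $\phi$ holds under all contexts in $\mathcal C$.

**EX2.** $X$ is a cause under each $u\in\mathcal C$ with $X(u)=x$.

**EX3.** No proper subconjunction of $X=x$ satisfies EX2.

**EX4.** $X=x$ is true under some context in $\mathcal C$ and false under another.

An *instance* is a tuple $\mathcal I=(M,X,\phi,\mathcal C)$ with $X\subseteq V$. We denote by $\mathrm{Expl}(\mathcal I)$ the set of explanations $X'=x'$ with $X'\subseteq X$, and we identify each with its set of conjuncts. Unless stated otherwise, $\mathcal C$ is enumerated. It is *succinct* if it is given by a polynomial-time membership test. For $E\subseteq X$, we abbreviate $\bigwedge_{g\in E}(g=1)$ by $E=\mathbf 1$.

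### 2.4 ABDUCTION

An *abduction problem* $\mathcal P=(T,H,O)$ consists of a propositional theory $T$, a set $H$ of atoms called hypotheses, and a formula $O$. A *solution* is a set $E\subseteq H$ such that $T\cup E$ is satisfiable and $T\cup E\models O$. The inclusion-minimal solutions are the *explanations*. They form the set $\mathrm{Expl}(\mathcal P)$.

### 2.5 COVERS

A set family $\mathcal R$ is *union-closed* if it contains the union of any two of its members. We write $\mathrm{int}_{\mathcal R}(Z)$ for the union of all members of $\mathcal R$ contained in $Z$. This set belongs to $\mathcal R$ whenever $Z$ contains some member of $\mathcal R$.

An *$N$-cover* for a family $\mathcal F$ is a list of union-closed families $\mathcal R_1,\dots,\mathcal R_N$, all disjoint from $\mathcal F$, such that every proper subset of a member of $\mathcal F$ lies in some $\mathcal R_i$. A finite family of finite sets has a cover iff it is an antichain. The least possible $N$ is denoted by $\mathrm{cov}(\mathcal F)$.

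### 2.6 COMPLEXITY CLASSES

The class $D^P$ consists of the intersections of a language in NP with a language in co-NP. Recognizing explanations in binary models with enumerated contexts is in $D^P$ [8, Table 1]. The class NP/poly is NP with polynomial-length advice. If co-NP $\subseteq$ NP/poly, then the polynomial hierarchy collapses to its third level [19].

## 3 OVERVIEW OF RESULTS

### 3.1 PROBLEM STATEMENTS

**Abductive to causal:** An instance $\mathcal I=(M,X,\phi,\mathcal C)$ *represents* $\mathcal P=(T,H,O)$ *with $m$ auxiliary variables* if two conditions hold. First, $X$ consists of the hypotheses, now viewed as variables, and $m$ further variables. Second, deleting the conjuncts on these further variables maps $\mathrm{Expl}(\mathcal I)$ onto $\{E=\mathbf 1\mid E\in\mathrm{Expl}(\mathcal P)\}$.

**Causal to abductive:** A problem $\mathcal P$ *represents* a binary instance $\mathcal I$ *with $m$ auxiliary hypotheses* if two conditions hold. First, $H$ consists of the $2|X|$ primitive events over $X$, now viewed as atoms, and $m$ further atoms. Second, deleting these further atoms maps $\mathrm{Expl}(\mathcal P)$ onto $\mathrm{Expl}(\mathcal I)$.

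Only symbols that may occur in explanations are counted. Variables outside $X$ and atoms outside $H$ are unrestricted.

### 3.2 MAIN RESULTS

Table 1 lists the bounds. Here $n$ is $|H|$ or $|X|$ in the problem being translated.

*Table 1: Auxiliary Symbols in Polynomial-Time Translations (Enumerated Contexts)*

| Direction | Necessary in the worst case | Sufficient |
|---|---|---|
| abductive to causal | $n/2^{O(\sqrt{\log n})}$ | $O(n\log\log n/\log n)$ |
| binary causal to abductive | $\lceil\log n\rceil$, unless co-NP $\subseteq$ NP/poly | $\lceil\log n\rceil$ |

Both upper bounds give bijections between the two sets of explanations.

The first lower bound assumes only that the number of contexts is polynomial. The translation need not be computable, and the causal model may have any size and any finite domains. The bound even survives if explanations are decoded by an arbitrary function instead of by deleting conjuncts. With fewer variables, there are simply not enough causal explanations.

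### 3.3 SUCCINCT CONTEXTS

With succinct contexts, every abduction problem that does not have the empty explanation can be represented without auxiliary variables (Theorem 4.10). Together with Theorem 4.4, this gives an unconditional exponential gap between the two context representations studied in [8]. The gap persists even if the causal model may be redesigned.

### 3.4 IMPLICATIONS FOR COMPUTATION

An abductive solver can generate binary causal explanations at the price of a logarithmic tag. A causal solver with enumerated contexts cannot serve abduction so cheaply. Every polynomial-size representation of $\mathrm{Maj}_n$ has an explanation with $n^{1-o(1)}$ auxiliary conjuncts, although $\mathrm{Maj}_n$ is computationally trivial.

## 4 DERIVATION OF RESULTS

### 4.1 NUMBER OF CONTEXTS

We first pass from instances to covers and back.

**Lemma 4.1** *Let $(M,X,\phi,\mathcal C)$ be an instance with $N$ contexts, and let $u\in\mathcal C$, $H\subseteq X$, and $\tau\subseteq X-H$. Let $\mathcal F_{u,\tau}$ be the family of all $E\subseteq H$ such that $E\cup\tau$, with its values under $u$, is an explanation. Then $\mathcal F_{u,\tau}$ has an $N$-cover.*

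**Proof.** For $u'\in\mathcal C$, let $\mathcal R_{u'}$ consist of all $Y\subseteq H$ such that $Y\cup\tau$ has the same values under $u'$ as under $u$ and is not a cause under $u'$. These families are union-closed by Lemma 2.1. They are disjoint from $\mathcal F_{u,\tau}$ by EX2. By EX3, each proper subset of a member of $\mathcal F_{u,\tau}$ lies in one of them. $\square$

For the converse, let $\Gamma_1,\dots,\Gamma_N$, with $N\ge1$, be sets of pairs $(g,Z)$ such that $g\in Z\subseteq X$. Call $Y\subseteq X$ *supported* if every $\Gamma_i$ contains a pair $(g,Z)$ with $g\in Y\subseteq Z$.

**Lemma 4.2** *For every $K\subseteq X$, there is a binary instance with $N+1$ contexts whose explanations are exactly the conjunctions $Y=\mathbf 1$ such that $Y$ is a minimal supported set and $Y\not\subseteq K$. It can be built in polynomial time from $X$, $K$, and nondeterministic circuits for the $\Gamma_i$.*

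**Theorem 4.3** *Let $\mathcal F$ be a nonempty antichain of nonempty subsets of $X$. The least number of contexts in an instance whose explanations are $\{E=\mathbf 1\mid E\in\mathcal F\}$ is either $\mathrm{cov}(\mathcal F)$ or $\mathrm{cov}(\mathcal F)+1$. The latter number is attained by a binary instance.*

**Proof.** In such an instance with $N$ contexts, associate with each context $u$ the family of all $Y\subseteq X$ such that $Y=\mathbf 1$ holds under $u$ and $Y$ is not a cause under $u$. As in Lemma 4.1, these families form an $N$-cover for $\mathcal F$.

Conversely, given a cover $\mathcal R_1,\dots,\mathcal R_N$, put
$$\Gamma_i=\{(g,E)\mid E\in\mathcal F,\ g\in E-\mathrm{int}_{\mathcal R_i}(E)\}.$$
Each $E\in\mathcal F$ is supported, since it is nonempty and lies in no $\mathcal R_i$. Any supported set $Y$ is contained in a member of $\mathcal F$. If the containment were proper, then $Y\in\mathcal R_i$ for some $i$. But then $g\in Y\subseteq E'$ would imply $g\in\mathrm{int}_{\mathcal R_i}(E')$, so $\Gamma_i$ would have no suitable pair.

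Hence the supported sets are the members of $\mathcal F$. Apply Lemma 4.2 with $K=\emptyset$. $\square$

**Theorem 4.4** *Let $n=6q-2$ with $q$ prime. An instance that represents $\mathrm{Maj}_n$ without auxiliary variables has at least $\binom n{2q-1}/\binom n{q-1}$ contexts. This exceeds $1.2^n$ for all large $q$.*

**Proof.** We use the theorem of Frankl and Wilson [11]: for prime $q$, a family of $(2q-1)$-subsets of an $n$-set in which no two members share exactly $q-1$ elements has at most $\binom n{q-1}$ members.

Two $(2q-1)$-sets that share exactly $q-1$ elements have a union of size $3q-1=n/2$. Hence each family in a cover for $\mathrm{Expl}(\mathrm{Maj}_n)$ contains at most $\binom n{q-1}$ sets of size $2q-1$. All sets of this size must be covered, so Theorem 4.3 gives the bound.

The ratio is $2^{(\eta(1/3)-\eta(1/6)+o(1))n}$, where $\eta$ is the binary entropy function, and $\eta(1/3)-\eta(1/6)>0.268>\log1.2$. $\square$

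### 4.2 NUMBER OF EXPLANATIONS

The preceding proof needs *every* set of size $n/2$ to be an explanation. Auxiliary variables defeat it, because they split these sets into many families $\mathcal F_{u,\tau}$ with no known structure. We therefore need a bound that depends on density alone. The next theorem is our main technical result.

**Theorem 4.5** *Let $n,N\ge1$ and $s=\lceil\sqrt{\log(4N(n+1))}\,\rceil$. If a family $\mathcal F$ of subsets of an $n$-set has an $N$-cover, then*
$$|\mathcal F|\le 6\cdot2^n\exp(-n/2^{24s}).$$

**Proof (outline; completed in Appendix A).** We choose a random set $E$, hide a small random fraction of its coordinates, and read the hidden ones in rounds. If $E\in\mathcal F$, then the part $Y$ of $E$ seen so far lies in some $\mathcal R_i$ until $Y=E$.

In each round, one of two cases applies. In the first, a short pattern on the hidden coordinates forces $E\in\mathcal R_i$, and a member of $\mathcal F$ must avoid this pattern. In the second, there are many hidden elements whose addition to $Y$ is undone by $\mathrm{int}_{\mathcal R_i}$. The index $i$ then describes the elements found in that round too cheaply. It is exponentially unlikely that a member of $\mathcal F$ is drawn and many rounds of either kind occur. $\square$

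**Theorem 4.6** *An instance with $|X|=n$ and $N$ contexts has at most $6N\,2^n\exp(-n/2^{24s})$ explanations, with $s$ as in Theorem 4.5. For all large $n$, some binary instance with $|X|=n$ and at most $n^2$ contexts has $2^{\,n-O(n(\log\log n)^3/\log^2n)}$ explanations. Hence, for fixed $c\ge2$, the maximum for at most $n^c$ contexts is $2^{\,n-n^{1-o(1)}}$.*

**Proof.** By EX4, every explanation is true under some $u\in\mathcal C$. The upper bound follows from Theorem 4.5 and Lemma 4.1 with $H=X$ and $\tau=\emptyset$. The construction is given in Appendix A. $\square$

### 4.3 FROM ABDUCTIVE TO CAUSAL EXPLANATIONS

**Theorem 4.7** *Suppose that an instance with $N$ contexts represents $\mathrm{Maj}_n$ with $m$ auxiliary variables, at most $r$ of which occur in any one explanation. With $s$ as in Theorem 4.5,*
$$\min\{m,\ r\log(m+1)\}\ \ge\ n/2^{24s}-\log(6N(n+1)).$$
*In particular, for fixed $c$ and $\varepsilon>0$ and large $n$:*

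*(i) if $N\le n^c$, then $m\ge n/2^{O(\sqrt{\log n})}$;*

*(ii) if $N,m\le n^c$, then $r\ge n/2^{O(\sqrt{\log n})}$;*

*(iii) if $m\le n^{1-\varepsilon}$, then $N\ge n^{\Omega(\log n)}$.*

**Proof.** At most $t=\min\{2^m,(m+1)^r\}$ sets $\tau$ occur as the auxiliary variables of an explanation. By EX4, the corresponding families $\mathcal F_{u,\tau}$ together contain all $n/2$-subsets of $H$. By Lemma 4.1 and Theorem 4.5,
$$\frac{2^n}{n+1}\le\binom n{n/2}\le tN\cdot6\cdot2^n\exp(-n/2^{24s}).$$
Taking logarithms gives the inequality, and hence (i) and (ii).

For (iii), suppose that $N\le n^{\delta\log n}$ for a sufficiently small $\delta=\delta(\varepsilon)>0$. Then $2^{24s}\le n^{\varepsilon/2}$ for large $n$, so $m\ge n^{1-\varepsilon/2}-O(\log^2n)>n^{1-\varepsilon}$. $\square$

Statement (i) does not depend on how explanations are decoded. Suppose that an instance with $N\le n^c$ and $|X|\le2n$ merely has at least $\binom n{n/2}$ explanations. Theorem 4.6 gives $2^n/(n+1)\le6N\,2^{(1-\delta)|X|}$ with $\delta=2^{-O(\sqrt{\log n})}$. Thus $|X|\ge n+n/2^{O(\sqrt{\log n})}$.

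The upper bound uses Berger's check bits [3], block by block.

**Theorem 4.8** *Let $\mathcal P$ have $n$ hypotheses, and let $1\le b\le n$. In time polynomial in $2^b$ and the size of $\mathcal P$, one can build a binary instance with $O(n2^b)$ contexts that represents $\mathcal P$ bijectively with $\lceil n/b\rceil\lceil\log(b+1)\rceil+1$ auxiliary variables. For $b=\lceil\log n\rceil$, this number is $O(n\log\log n/\log n)$.*

**Proof.** Let $\mathcal N$ consist of all $E\subseteq H$ with $T\cup E\not\models O$. Let $\mathcal B$ consist of all $E\subseteq H$ such that $T\cup E$ is satisfiable and $E-\{h\}\in\mathcal N$ for every $h\in E$. Both conditions are in NP, and $\mathrm{Expl}(\mathcal P)=\mathcal B-\mathcal N$.

Split $H$ into $\lceil n/b\rceil$ nonempty blocks $H_l$ of size at most $b$, and give each hypothesis weight 1. Extend $H_l$ to a set $G_l$ by adding $\lceil\log(b+1)\rceil$ new variables of weights $1,2,4,\dots$. Every $E\subseteq H$ has a unique extension $\hat E$ by new variables such that $\hat E\cap G_l$ has weight $|H_l|$ for all $l$. The sets $\hat E$ have equal total weight, so they form an antichain.

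Put $K=\bigcup_lG_l$ and $X=K+g_0$, where $g_0$ is new, and let
$$\mathcal Z=\{\hat E+g_0\mid E\in\mathcal B\}\cup\{\hat E\mid E\in\mathcal N\}.$$
We use the following relations, where $l$ ranges over the blocks and $\sigma$ over the subsets of $G_l$ of weight less than $|H_l|$:
$$\Gamma_{l,\sigma}=\{(g,Z)\mid Z\in\mathcal Z,\ g\in(Z\cap G_l)-\sigma\},$$
$$\Gamma_*=\{(g,Z)\mid g\in Z\in\mathcal Z,\ \text{and } g=g_0\text{ if }g_0\in Z\}.$$
There are $O(n2^b)$ of them, and every member of $\mathcal Z$ is supported.

Conversely, let $Y$ be supported. By $\Gamma_*$, some $Z\in\mathcal Z$ contains $Y$ and agrees with it on $g_0$. If $Y\cap G_l\ne Z\cap G_l$, then $\sigma=Y\cap G_l$ has weight less than $|H_l|$, and $\Gamma_{l,\sigma}$ has no pair $(g,Z')$ with $g\in Y$. Hence $Y=Z$.

The minimal members of $\mathcal Z$ that are not contained in $K$ are the sets $\hat E+g_0$ with $E\in\mathcal B-\mathcal N$. Lemma 4.2 completes the proof. $\square$

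### 4.4 FROM CAUSAL TO ABDUCTIVE EXPLANATIONS

**Theorem 4.9** *(a) Every binary instance with $|X|=n$ can be represented bijectively, in polynomial time, with $\lceil\log n\rceil$ auxiliary hypotheses.*

*(b) Fix any $n\ge2$. If a polynomial-time map represents every binary instance with $|X|=n$ using fewer than $\lceil\log n\rceil$ auxiliary hypotheses, then co-NP $\subseteq$ NP/poly.*

**Proof.** (a) Let $H_0$ be the set of primitive events over $X$, each of weight 1. Obtain $H$ by adding $\lceil\log n\rceil$ atoms of weights $1,2,4,\dots$. Each explanation has between 1 and $n$ conjuncts, so it has a unique extension by auxiliary atoms to a set of weight $n$.

Let $H^*=\{h^*\mid h\in H\}$ be a copy of $H$. Since recognizing explanations is in $D^P$, Cook's construction yields formulas $\beta(H^*,y)$ and $\gamma(H^*,z)$, with disjoint lists $y,z$ of new atoms, that have the following properties for all $Z\subseteq H$:

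- $\exists y\,\beta(Z,y)$ implies that $Z$ has weight $n$;
- $\exists y\,\beta(Z,y)\wedge\neg\exists z\,\gamma(Z,z)$ holds iff $Z$ has weight $n$ and $Z\cap H_0\in\mathrm{Expl}(\mathcal I)$.

Call $Z$ *good* if it satisfies the condition in the second item. Define
$$T=\{h\to h^*\mid h\in H\}\cup\{\beta\},\qquad O=\neg\gamma\wedge\bigwedge_{h\in H}(h^*\to h).$$

Let $E$ be a solution. By satisfiability, $E\subseteq Z$ and $\beta(Z,y)$ hold for some $Z$ and $y$. Assigning $E$ to $H$, $Z$ to $H^*$, and any values to $z$ gives a model of $T\cup E$. All these models satisfy $O$, so $E=Z$ and $Z$ is good.

Conversely, let $E$ be good. By the weights, every model of $T\cup E$ assigns exactly $E$ to both $H$ and $H^*$, and therefore satisfies $O$. Thus the solutions are the good sets. They have equal weight, so all of them are minimal.

(b) Let $X=\{g_1,\dots,g_n\}$ and $X_j=\{g_1,\dots,g_j\}$. Given formulas $\psi_1,\dots,\psi_{n-1}$, put $\psi_n=\top$ and
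$$\Gamma_i=\{(g_{\min(i,j)},X_j)\mid 1\le j\le n,\ \psi_j\text{ is satisfiable}\}\qquad(1\le i\le n).$$
Let $\psi_k$ be the first satisfiable formula. Then $X_k$ is supported, and $\Gamma_1,\dots,\Gamma_k$ force every supported set to contain $X_k$. By Lemma 4.2 with $K=\emptyset$, we obtain in polynomial time an instance whose only explanation is $X_k=\mathbf 1$.

Let $(T,H,O)$ be its translation, and let $E_j\subseteq H$ be the set of conjuncts of $X_j=\mathbf 1$. For $0\le j\le n$, let $o_j$ be the number of sets $\tau$ of auxiliary hypotheses with $T\cup E_j\cup\tau\not\models O$. There are fewer than $n$ sets $\tau$ in all, so
$$n-1\ge o_0\ge o_1\ge\dots\ge o_n\ge0.$$
Some $E_k\cup\tau$ is an abductive explanation. By minimality, this $\tau$ is counted in $o_{k-1}$, but it is not counted in $o_k$. Hence
$$o_k\le o_{k-1}-1.\tag{1}$$

We finish with a hard/easy argument in the style of Kadin [16]. Consider only formulas of length at most $\ell$. Call a sequence $(\psi_1,\dots,\psi_j)$ of unsatisfiable formulas *hard* if $o_j\le n-1-j$ for all its completions to $n-1$ formulas. The empty sequence is hard. No sequence of length $n-1$ is hard, since (1) would give $o_n<0$.

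Fix a longest hard sequence $(\psi_1,\dots,\psi_j)$. We claim that a formula $\psi$ is unsatisfiable iff some completion of $(\psi_1,\dots,\psi_j,\psi)$ has $o_{j+1}\ge n-1-j$. If $\psi$ is satisfiable, then hardness and (1) give $o_{j+1}\le n-2-j$ for all completions. If $\psi$ is unsatisfiable, then such a completion exists, because the longer sequence is not hard.

The condition is certified by the completion and $n-1-j$ distinct sets $\tau$ with countermodels. With the hard sequence as advice, unsatisfiability is thus in NP/poly. $\square$

### 4.5 SUCCINCT REPRESENTATION

**Theorem 4.10** *Every abduction problem $\mathcal P$ with $\emptyset\notin\mathrm{Expl}(\mathcal P)$ can be represented in polynomial time, without auxiliary variables, by a binary instance with succinct contexts.*

**Proof.** Put $X=H$ and $K=\emptyset$. Let $\Gamma_*$ consist of all $(g,Z)$ such that $g\in Z\subseteq H$ and $T\cup Z$ is satisfiable. For every model $\mu$ of $T\cup\{\neg O\}$, let $\Gamma_\mu$ consist of all $(g,H)$ such that $g\in H$ is false in $\mu$.

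A set is supported iff it is a nonempty solution of $\mathcal P$. So the minimal supported sets are the explanations. The indices $\mu$ can be recognized in polynomial time, and a single nondeterministic circuit with the index as an input describes all the relations. The instance constructed for Lemma 4.2 therefore has a polynomial-size succinct description. $\square$

## 5 RELATED WORK AND CONCLUSION

The closest work is [8], which raised the question of transformations. Subsequent complexity results concern, for example, tractable graph classes [10], the updated definition of causality [2], and fault trees [5]. We know of no earlier lower bound for translations between causal and abductive explanations. Comparing formalisms by the size of meaning-preserving translations is the approach of Gogic et al. [12] and Cadoli et al. [4].

Lemma 2.1 extends the theorem of Eiter and Lukasiewicz [9] and Hopkins [15] that minimal weak causes are singletons. Its proof adapts the idea of moving part of a cause into the contingency set.

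Union-closed families are the model sets of dual Horn theories. A cover is therefore, up to duality, a disjunction of Horn theories, a representation studied in [7]. If each family in the cover is the set of assignments violating one positive clause of width $w$, then the methods of Håstad, Jukna, and Pudlák [14] and of Paturi, Pudlák, and Zane [17] give a bound of $2^{n-\Omega(n/w)}$. Theorem 4.5 allows dual Horn theories of unlimited size and width. The construction in Theorem 4.6 shows that the direct analogue $2^{n-\Omega(n/\log N)}$ is then false. Our encoding step is modeled on Razborov's proof of Håstad's switching lemma [18], and the random clauses in the construction follow Ajtai's approach to approximate majority [1].

In summary, the equivalence of complexity found in [8] does not extend to an equivalence of representations. Several questions remain open. The two bounds in the first row of Table 1 agree only up to a factor $n^{o(1)}$. We do not know whether the bound $n^{\Omega(\log n)}$ in Theorem 4.7(iii) can be raised to $2^{n^{\Omega(1)}}$. Finally, Lemma 2.1 fails for the updated definition of causality, where minimal causes need not be singletons [2], so our unconditional lower bounds do not carry over to it as proved.

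## A APPENDIX: PROOFS

### A.1 PROOFS FOR SECTION 2

**Proof of Lemma 2.1.** Let $X=X_1\cup X_2$ and $x=X(u)$, and let $W,w$ be as in AC2. Consider the pairs $(x',\hat Z)$ with $x'\in D(X)$, $\hat Z\subseteq V-(X\cup W)$, and $\neg\phi_{x'w\hat z}(u)$. One exists by AC2(a). Choose one that minimizes the size of
$$B=\{g\in X\mid x'(g)\ne x(g)\}.$$
By AC2(b), $B\neq\emptyset$. By symmetry, assume that $B$ meets $X_1$.

Let $W'=W\cup\hat Z\cup(X-X_1)$, and let $w'$ combine $w$, $\hat z$, and the restriction of $x'$ to $X-X_1$. Then AC2(a) holds for $X_1$ with $w'$ and the restriction of $x'$ to $X_1$.

Each intervention in AC2(b) for $X_1$ and $w'$ has the form $x''w\hat z''$. Here $\hat z''$ assigns actual values to a subset of $V-(X\cup W)$, and $x''$ differs from $x$ exactly on $B-X_1$. This set is smaller than $B$, so $\phi$ holds under the intervention. Since AC1 is inherited, $X_1$ is a cause under $u$. $\square$

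### A.2 PROOFS FOR SECTION 4

**Proof of Lemma 4.2.** Put $\Gamma_0=\{(g,K)\mid g\in K\}$. The exogenous variables encode an index $i\in\{0,\dots,N\}$, and these indices are the contexts. The endogenous variables are those in $X$, a string of *selector* bits, and an output $L$.

A variable $g\in X$ has value 0 if $i=0$ and $g\notin K$, and value 1 otherwise. Under an intervention, we call $g$ *on* if it has this value, and *off* otherwise.

All selector bits have the constant function 0. A selector value is *valid* in context $i$ if it consists of a 1 followed by the code of a pair $(g,Z)$ and a certificate for $(g,Z)\in\Gamma_i$.

If the selector is invalid, then $L=1$. If it is valid and names $(g,Z)$, then $L=1$ iff $g$ is on and all variables in $X-Z$ are off. The event $\phi$ is $L=1$. It holds in all contexts, since the actual selector value is invalid.

*Claim: $Y\subseteq X$ is a cause under $i$ iff $g\in Y\subseteq Z$ for some $(g,Z)\in\Gamma_i$.*

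Given such a pair, let $w$ make the selector name it validly and switch off $X-Y$. Then $L=1$ if $Y$ is on, and $L=0$ if $Y$ is off. The only remaining variable is $L$, whose actual value is 1. So AC2 holds.

Conversely, take a witness for AC2, and compare intervention (a) with intervention (b) for $\hat Z=\emptyset$. They give different values to $L$, so $L\notin W$. No other variable has endogenous parents, so they agree outside $Y+L$. By (a), the selector is valid and names some $(g,Z)\in\Gamma_i$. Under (b), $g$ is on, $X-Z$ is off, and $Y$ is on. Thus $Y\subseteq Z$, and $X-Z$ is off under (a) as well. Hence $g$ is off under (a), and so $g\in Y$. This proves the claim.

The conjunction $Y=\mathbf 1$ is true in contexts $1,\dots,N$, and it is true in context 0 iff $Y\subseteq K$. Supported sets are nonempty, and nonempty subsets of $K$ are causes under 0. So $Y=\mathbf 1$ satisfies EX2 iff $Y$ is supported. It satisfies both EX2 and EX3 iff $Y$ is a minimal supported set. It satisfies EX4 iff $Y\not\subseteq K$.

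Any other conjunction over $X$ that is true in some context is true in context 0 and contains a variable outside $K$. It violates EX2 by the claim. $\square$

The proof of Theorem 4.5 needs a dichotomy for a single union-closed family $\mathcal R$. Let $Y\in\mathcal R$. Call a set $Q$ disjoint from $Y$ *free for* $(\mathcal R,Y)$ if $\mathrm{int}_{\mathcal R}(Y\cup Q)=Y$. Subsets of free sets are free.

**Lemma A.1** *Let $\mathcal R$ be union-closed, let $Y\in\mathcal R$, let $A$ be a finite set disjoint from $Y$, and let $\kappa\ge1$. Suppose that no $\kappa$-subset of $A$ is free for $(\mathcal R,Y)$. Then there are $P\subseteq S\subseteq A$ with $|S|\le2\kappa$ such that $\mathcal R$ contains every $E$ with $Y\subseteq E\subseteq Y\cup A$ and $E\cap S=P$.*

**Proof.** Write $\mathrm{int}$ for $\mathrm{int}_{\mathcal R}$. Start with $Z=Y$. As long as some $g\in A-Z$ has $\mathrm{int}(Z+g)\ne\mathrm{int}(Z)+g$, add such a $g$ to $Z$. There are two kinds of steps.

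1. If $g\notin\mathrm{int}(Z+g)$, then $\mathrm{int}(Z+g)=\mathrm{int}(Z)$. So $|Z-\mathrm{int}(Z)|$ grows by one.
2. Otherwise $\mathrm{int}(Z+g)\supsetneq\mathrm{int}(Z)+g$. So $|Z-\mathrm{int}(Z)|$ drops by at least one.

The set $Q$ of elements added in steps of the first kind is free. Indeed, suppose that a member of $\mathcal R$ inside $Y\cup Q$ meets $Q$. Its last-added element $g$ would then have satisfied $g\in\mathrm{int}(Z+g)$ when it was added, a contradiction.

Hence there are fewer than $\kappa$ steps of the first kind. Since $|Z-\mathrm{int}(Z)|$ starts at zero and stays nonnegative, there are at most as many of the second kind.

For the final $Z$, put $S=Z-Y$ and $P=\mathrm{int}(Z)-Y$. A set $E$ as in the statement is the union of $\mathrm{int}(Z)$ and the sets $\mathrm{int}(Z)+g=\mathrm{int}(Z+g)$ for $g\in E-Z$. All of these belong to $\mathcal R$. $\square$

**Proof of Theorem 4.5 (continued).** Let $X$ be the ground set and $\mathcal R_1,\dots,\mathcal R_N$ the cover. Note that $s\ge2$. Put
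$$p=\frac1{2^s+1},\qquad\kappa=8s,\qquad a=\Big\lfloor\frac{pn}{16\kappa^2}\Big\rfloor,\qquad b=2\kappa a,\qquad\ell=4\kappa^2a.$$
We prove that
$$|\mathcal F|/2^n\le5\exp(-a4^{-\kappa}).\tag{2}$$
This implies the theorem, because $5\exp(4^{-\kappa})\le6$ and
$$(a+1)4^{-\kappa}\ge\frac{n}{2^{17s+11}s^2}\ge\frac n{2^{24s}}.$$
As (2) is trivial for $a=0$, assume $a\ge1$.

*The process.* Choose $E\subseteq X$ uniformly at random. Independently, put each element of $X$ into a set $A_0$ with probability $p$. We maintain a set $A$ of unread elements and the set $Y=E-A$, starting from $A=A_0$.

In each round, halt if $Y$ lies in no $\mathcal R_i$. Otherwise take the least $i$ with $Y\in\mathcal R_i$, and choose $S\subseteq A$ as follows. Ties are broken by a fixed rule that depends only on $Y$ and $A$.

- If some $\kappa$-subset of $A$ is free for $(\mathcal R_i,Y)$, let $S$ be such a subset. This is a *free round*.
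- Otherwise take $S$ and $P$ from Lemma A.1. This is a *test round*.

Then read $S$, that is, replace $A$ by $A-S$ and $Y$ by $Y\cup(E\cap S)$. Halt also as soon as $a$ test rounds or $b$ free rounds have been completed.

At most $2\kappa a+\kappa b\le\ell$ elements are read. Given $A_0$, $E-A_0$, and everything read so far, $E\cap A$ is a uniformly random subset of $A$.

*The cases.* Suppose that $E\in\mathcal F$. If $Y$ lies in no $\mathcal R_i$, then $Y=E$, and so $E\cap A=\emptyset$. In every test round we have $E\cap S\ne P$, since otherwise $E\in\mathcal R_i$. Hence one of the following events occurs.

1. $|A_0|<2\ell$.
2. The process halts with $|A|\ge\ell$ and $E\cap A=\emptyset$.
3. There are $a$ test rounds, and $E\cap S\ne P$ in each of them.
4. There are $b$ free rounds, and together they find fewer than $\kappa b/4$ elements of $E$.
5. There are $b$ free rounds, and together they find at least $\kappa b/4$ elements of $E$.

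We bound the unconditional probability of each event by $\exp(-a4^{-\kappa})$, which gives (2).

Since $2\ell\le pn/2$, Chernoff's bound gives probability at most $e^{-pn/8}\le e^{-a}$ for event 1. Event 2 has probability at most $2^{-\ell}\le e^{-a}$. In each test round, $E\cap S=P$ has conditional probability at least $4^{-\kappa}$, so event 3 has probability at most $(1-4^{-\kappa})^a$. The bits read in free rounds form an initial segment of a sequence of independent fair bits. By Hoeffding's bound, event 4 therefore has probability at most $e^{-\kappa b/8}\le e^{-a}$.

*The encoding.* For event 5, fix $E$. The set $\Delta=E\cap A_0$ has the distribution
$$\nu(\Delta)=p^{|\Delta|}(1-p)^{|E|-|\Delta|}.$$
Call $\Delta\subseteq E$ *bad* if event 5 occurs for some $A_0$ with $E\cap A_0=\Delta$. It suffices to bound the total weight $\nu$ of the bad sets.

For each bad $\Delta$, fix one such run, and let $\Delta'\subseteq\Delta$ be the final value of $E\cap A$. The *record* of the run lists its rounds in order. For a free round it gives the index $i$, and for a test round it gives the set $E\cap S$. The number of possible records is at most
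$$2^{a+b}N^b(n+1)^{2\kappa a}\le(4N(n+1))^b\le2^{s^2b}.$$

The record and $\Delta'$ determine $\Delta$. To see this, start from the final set $Y=E-\Delta'$ and undo the rounds in reverse order. A test round is undone by removing the recorded set. A free round is undone by applying $\mathrm{int}_{\mathcal R_i}$, because the set added in that round was free. We arrive at the initial set $Y=E-\Delta$.

In event 5 we have $|\Delta-\Delta'|\ge\kappa b/4=2sb$. Since $p/(1-p)=2^{-s}$, it follows that $\nu(\Delta)\le2^{-2s^2b}\nu(\Delta')$. Therefore
$$\sum_{\Delta\text{ bad}}\nu(\Delta)\ \le\ 2^{s^2b}\,2^{-2s^2b}\sum_{\Delta'\subseteq E}\nu(\Delta')\ =\ 2^{-s^2b}\ \le\ e^{-a}.$$
This holds for every $E$, so event 5 has probability at most $e^{-a}$. $\square$

**Proof of Theorem 4.6 (continued).** Let $q\ge2$ be even, and put $B=q^2$ and $k=B/2$. We first construct a family $\mathcal G$ that contains at least a third of the $k$-subsets of a $B$-set and has $\mathrm{cov}(\mathcal G)\le2^{O(q\log q)}$.

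*Sets of size $j$, where $k-q<j<k$.* Join two distinct $j$-sets if their union has at most $k$ elements. This graph has degree at most $B^{2q}$, so it can be properly colored with $B^{2q}+1$ colors. Each color class, together with all sets of size greater than $k$, is union-closed and contains no $k$-set.

*Sets of size at most $k-q$.* Put $w=\lceil q\ln(4B)\rceil$, and choose $2^{w-1}$ independent, uniformly random $w$-tuples of elements. A set of size at most $k-q$ avoids a given tuple with probability at least
$$2^{-w}(1+2/q)^w\ge2^{-w}e^{w/q}\ge4B\,2^{-w}.$$
So the probability that some such set meets all the tuples is at most $2^Be^{-2B}<1/4$.

A given $k$-set avoids some tuple with probability at most $1/2$. By Markov's inequality, with probability at least $1/4$, at least a third of the $k$-sets meet all the tuples.

Hence we can fix the tuples so that every set of size at most $k-q$ avoids one of them, while at least a third of the $k$-sets meet all of them. Let $\mathcal G$ consist of these $k$-sets. The sets that avoid a given tuple form a union-closed family disjoint from $\mathcal G$. Together with the families from the coloring, this gives the required cover.

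*The product.* Choose $q=\Theta(\log n/\log\log n)$ such that $\mathrm{cov}(\mathcal G)\le n$, and take $\lfloor n/B\rfloor$ disjoint blocks of size $B$ in $X$. Let $\mathcal F$ consist of all unions of one member of $\mathcal G$ from each block.

A proper subset of such a union is a proper subset within some block. So the families $\{Y\mid Y\cap\text{block}\in\mathcal R\}$, over all blocks and all $\mathcal R$ in the cover for $\mathcal G$, form a cover for $\mathcal F$. Thus $\mathrm{cov}(\mathcal F)\le n^2/B$. Moreover,
$$|\mathcal F|\ge\Big(\frac{2^B}{3(B+1)}\Big)^{\lfloor n/B\rfloor}=2^{\,n-O(n(\log\log n)^3/\log^2n)}.$$
Theorem 4.3 supplies the instance. $\square$
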